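# On the Gaussian range of the overlap in the Hopfield model with orthogonal patterns

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the Hopfield model with $n$ neurons and $p$ deterministic patterns, one of which is favoured by an external field $h>0$. For orthogonal patterns we show by Stein's method that, at every temperature, the standardized overlap with the favoured pattern is within Kolmogorov distance $O(n^{-1/2}+p^4n^{-7/2})$ of the normal law. For inverse temperature $\beta>1$ the resulting condition $p=o(n^{7/8})$ is optimal: for every $c>0$ and all large powers of two $n$, we construct at most $cn^{7/8}$ orthogonal patterns for which no centering and scaling gives a Gaussian limit. For nearly orthogonal patterns and $\beta>1$, the corresponding threshold for the distance of the Gram matrix from the identity is $n^{-1/4}$.

## 1. Introduction

### 1.1 The Hopfield model

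The Hopfield model describes an associative memory in which $n$ neurons $\sigma_i\in\{-1,1\}$ store $p$ patterns $\xi^1,\dots,\xi^p\in\{-1,1\}^n$. Put $\xi_i=(\xi_i^\mu)_{\mu\le p}$ and $S_n=\sum_i\xi_i\sigma_i\in\mathbb R^p$. The vector $S_n/n$ is the *overlap*. At inverse temperature $\beta>0$, with a field $h>0$ favouring the first pattern, the Gibbs measure is
$$\mathbb P(\sigma)\propto\exp\Big(\frac{\beta}{2n}|S_n|^2+hS_{n,1}\Big).$$
Let $x^*$ be the positive solution of the Curie–Weiss equation $x=\tanh(\beta x+h)$, and set
$$\lambda^*=\beta x^*+h,\qquad \gamma=\frac1\beta-1+(x^*)^2>0,\qquad \chi=\frac{1-(x^*)^2}{\beta\gamma}.$$
The quenched free energy and the defect of orthogonality are
$$\Phi(\lambda)=-\frac{|\lambda-he_1|^2}{2\beta}+\frac1n\sum_i\log\cosh\langle\lambda,\xi_i\rangle,\qquad 
\epsilon=\Big\|\frac1n\sum_i\xi_i\xi_i^t-\mathrm{Id}\Big\|,$$
where $\|\cdot\|$ is the operator norm.

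For independent uniform patterns, Gentz [10] proved an almost sure central limit theorem for finitely many overlaps when $p^3\log p=o(n)$, with a centering defined by a maximum point of $\Phi$. Bovier and Gayrard [2] obtained a central limit theorem for all $p=o(n)$. Eichelsbacher and Martschink [7] found the rate $\max\{p^{3/2}\epsilon_n,\,p^2/\sqrt n\}$ for Gentz's centering, with an extra factor $\log n$ for non-smooth test functions. Here $\epsilon_n\ge2\sqrt{p/n}$ is an almost sure bound for $\epsilon$, of order $(\max\{p,\log^4n\}/n)^{1/2}$.

The patterns enter this rate only through their number and a bound on $\epsilon$. We ask how far a theorem of this form can be improved: for which $p$ and $\epsilon$ must the favoured overlap be Gaussian, whatever the patterns are?

The closest results for deterministic couplings stop at $p=o(\sqrt n)$. Deb and Mukherjee [6] treat nonnegative couplings. In a field they need the squared Frobenius norm of the coupling matrix, here of order $p$, to be $o(\sqrt n)$. Their Example 1.3 shows that the limit can otherwise be a shifted Gaussian. Lee, Deb and Mukherjee [13] allow both signs, under assumptions which for orthogonal patterns require $\beta<1$ and $p=o(\sqrt n)$. See [8, 9] for further results at high temperature.

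### 1.2 Statement of the main results

*General assumption.* The patterns are deterministic. Constants $c,C$ depend only on $(\beta,h)$ and, in the examples, on the fixed parameters of the construction.

Let $Z$ be standard normal, let $d$ be the Kolmogorov distance, and put
$$W=\sqrt n\Big(\frac{S_{n,1}}n-x^*\Big),\qquad \Delta(W)=\inf_{w\in\mathbb R,\ s>0}d(W,w+sZ).$$

**Theorem 1.1.** *Let $\beta,h>0$. For all $n,p$ and all patterns,*
$$d\big(W,\ \mathbb EW+\sqrt{\mathbb VW}\,Z\big)\le C\Big(\frac1{\sqrt n}+\sqrt n\,\epsilon^2+\frac{p^4}{n^{7/2}}\Big).$$
*If $\beta<1$, the right side may be replaced by $C(n^{-1/2}+\epsilon+p^2/n^2)$. Whenever the bound tends to zero, $\mathbb VW\to\chi$.*

At high temperature, $p=o(n)$ and $\epsilon\to0$ therefore suffice. At low temperature, neither $p=o(n^{7/8})$ nor $\epsilon=o(n^{-1/4})$ can be relaxed.

**Theorem 1.2.** *Let $\beta>1$, $h>0$ and $c_*>0$. For all large powers of two $n$ there are $p\le c_*n^{7/8}$ orthogonal patterns such that $\liminf\Delta(W)>0$. More precisely, every subsequence has a further subsequence along which, for suitable constants $w_n$,*
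$$W-w_n\Rightarrow\sqrt\chi\,Z+T,$$
*where $T$ is bounded, non-constant and independent of $Z$.*

**Theorem 1.3.** *Let $\beta>1$, $h>0$ and $c_*>0$. The conclusions of Theorem 1.2 also hold, along the powers of two, for suitable patterns with $\epsilon\le c_*n^{-1/4}$ and $\sqrt n\le p=O(\sqrt n)$.*

For $c_*\le 2$ these last patterns satisfy $\epsilon\le\epsilon_n$. Hence no argument which uses only that estimate can cover all $p=O(\sqrt n)$, with any centering. For the centering used in [7] we find the exact worst-case order.

**Theorem 1.4.** *Let $\beta,h>0$ and let $\hat\lambda$ be a critical point of $\Phi$. Put $\hat\epsilon=\epsilon+|\hat\lambda-\lambda^*e_1|$ and $\hat W=\sqrt n\,\big(S_{n,1}/n-(\hat\lambda_1-h)/\beta\big)$. Then*
$$d\big(\hat W,(\mathbb E\hat W^2)^{1/2}Z\big)\le C\Big(\frac p{\sqrt n}+\sqrt n\,\hat\epsilon^2\Big).$$
*For large $n$, every family of $p\le\sqrt n$ orthogonal patterns and $\hat\lambda=\lambda^*e_1$, the left side is at least $cp/\sqrt n$.*

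In the setting of [7] one has $\hat\epsilon=O(\epsilon_n)$. For $p\ge\log^4n$ and the favoured overlap, the rate $p^2\log n/\sqrt n$ thus becomes $p/\sqrt n$.

**Remark 1.5.** For orthogonal patterns $\Phi$ has a unique, non-degenerate global maximum, so Theorem 1.2 cannot be read off from $\Phi$. The heuristic reason for the exponent is as follows. Thermal fluctuations shift the field at each neuron. The term of order $p/n$ is the same for all neurons, but the term of order $(p/n)^2$ is not. Suitable patterns focus the latter on $m\asymp n(p/n)^4$ neurons, where it offsets $h$ and creates coexisting phases. This is visible in $W$ when $m\asymp\sqrt n$. The mechanism resembles "order by disorder" [15].

Our upper bounds concern the favoured overlap only. We do not claim that the rate in Theorem 1.1 is optimal for $n^{3/4}\ll p\ll n^{7/8}$, and we do not determine the threshold at $\beta=1$.

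Section 2 contains a plug-in lemma for Stein's method, Section 3 the auxiliary results and Section 4 the proofs. A three-dimensional Laplace expansion is left to the Appendix.

## 2. Stein's method and Gaussian tools

The following is a standard argument, in the form we need.

**Lemma 2.1.** *Let $W$ be bounded, $w_0\in\mathbb R$ and $1/C_0\le\tau\le C_0$. Let $R,c_i,W_i$ be random variables with $\sum_i|c_i|\le C_0$ and $|W_i-W|\le2/\sqrt n$. Assume that for all continuous, piecewise $C^1$ functions $f$,*
$$\mathbb E[(W-w_0)f(W)]=\mathbb E\sum_{i=1}^nc_if'(W_i)-\mathbb E[Rf(W)].\tag{2.1}$$
*If*
$$\mathcal E:=n^{-1/2}+\mathbb E\Big|\sum_ic_i-\tau\Big|+\|R\|_2+\sup_x\mathbb P\big(|W-x|\le2/\sqrt n\big)\le1,$$
*then $d(W,w_0+\sqrt\tau Z)+|\mathbb EW-w_0|+|\mathbb VW-\tau|\le C(C_0)\,\mathcal E$.*

*Proof.* Take $w_0=0$. The choices $f=1$ and $f(w)=w$ give $|\mathbb EW|\le\mathcal E$ and $|\mathbb EW^2-\tau|\le\mathcal E(1+\|W\|_2)$. In particular $\|W\|_2\le C$. The Stein equation
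$$\tau f'(w)-wf(w)=1_{\{w\le x\}}-\mathbb P(\sqrt\tau Z\le x)$$
has a solution with $|f|,|f'|\le C$, see [5]. By the equation itself,
$$|f'(W_i)-f'(W)|\le C(1+|W|)/\sqrt n+C1_{\{|W-x|\le2/\sqrt n\}}.$$
Insert this in (2.1). ∎

Call a functional of a Brownian path $L$-Lipschitz if adding $\int_0^\cdot\psi$ to the path changes it by at most $L\|\psi\|_{L^2}$. Let $\mathcal D$ be the Malliavin derivative. We use these classical facts [1, 12, 14].

* **(G1)** An $L$-Lipschitz functional satisfies $\mathbb P(|F-\mathbb EF|>t)\le2e^{-ct^2/L^2}$.
* **(G2)** Under a density $e^{-\mathcal V}$ with $\operatorname{Hess}\mathcal V\ge\varkappa>0$, a $1$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-\varkappa t^2/2}$. For Gaussian densities this also holds with the median.
* **(G3)** On a finite sum of Wiener chaoses, $\mathbb VF\le\mathbb E\|\mathcal DF\|^2$. All $L^r$ norms with $r<\infty$ are equivalent there, with constants depending only on $r$ and the degree.

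## 3. Auxiliary results

Multiplying $\sigma_i$ and $\xi_i$ by $\xi_i^1$, we may assume $\xi^1=\mathbf 1=(1,\dots,1)$. Functions and products of vectors are taken coordinatewise. Define
$$U(t)=\frac{t^2}{2\beta}+x^*t-\log\frac{\cosh(\lambda^*+t)}{\cosh\lambda^*}.$$
This is the Curie–Weiss potential, centered at its unique global minimum. We have $U(0)=U'(0)=0$, $U''(0)=\gamma$ and $a:=U'''(0)/2>0$. Hence $U(t)\ge c_0t^2$ for some $c_0\in(0,\gamma/2]$. All derivatives of order at least two are bounded.

Assume $\epsilon\le1/2$ and write
$$\alpha=p/n,\qquad\delta=\epsilon+\alpha^2,\qquad M=1+\sqrt n\,\delta.$$
Let $E\subset\mathbb R^n$ be the span of the patterns, $P$ the orthogonal projection on $E$, and $J=\frac1n\sum_\mu\xi^\mu(\xi^\mu)^t$. Since $(1-\epsilon)P\le J\le(1+\epsilon)P$ and $J_{ii}=\alpha$,
$$|P_{ii}-\alpha|\le2\epsilon\alpha.\tag{3.1}$$
On $E$ put $K=(J^{-1}-\mathrm{Id})/\beta$ and $u=J^{-1}\mathbf 1$. Then $\|K\|\le C\epsilon$ and $|u-\mathbf 1|\le2\epsilon\sqrt n$. We begin with the Hubbard–Stratonovich transformation.

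**Lemma 3.1.** *Given $\sigma$, let $y\in E$ be Gaussian with mean $\beta J\sigma-\beta x^*\mathbf 1$ and covariance $\beta J$. Then $y$ has density proportional to*
$$\exp\Big(-\sum_iU(y_i)-\tfrac12\big\langle y+\beta x^*\mathbf 1,K(y+\beta x^*\mathbf 1)\big\rangle\Big).\tag{3.2}$$
*In the coordinates $y+\lambda^*\mathbf 1=\sum_\mu\lambda_\mu\xi^\mu$, this is proportional to $e^{n\Phi(\lambda)}$. Given $y$, the spins are independent with means $\tanh(\lambda^*+y_i)$. Moreover, with $Z$ independent of $\sigma$,*
$$\sqrt n(\lambda_1-\lambda^*)=n^{-1/2}\langle u,y\rangle=\beta W+\sqrt\beta Z.\tag{3.3}$$

*Proof.* With $y'=y+\beta x^*\mathbf 1$, the joint density is proportional to $\exp(\langle y+\lambda^*\mathbf 1,\sigma\rangle-\langle y',J^{-1}y'\rangle/2\beta)$. Sum over $\sigma$ and use $\langle\xi^\mu,J^{-1}\xi^\nu\rangle=n1_{\{\mu=\nu\}}$. ∎

We compare (3.2) with a log-concave density, as was done for random patterns in [3]. Here the non-convex region cannot be discarded.

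If $\beta<1$, let $\tilde U=U$. Otherwise put $\eta=c_0/4$ and choose $\tilde U$ as follows: it agrees with $U$ near $0$, and $\tilde U''-\gamma$ is $U''-\gamma$ times a smooth cutoff so narrow that $|\tilde U''-\gamma|\le\eta$. Then $b=U-\tilde U$ vanishes near $0$ and satisfies $-b(t)\le(\gamma-7\eta)t^2/2$. Put
$$B(y)=\sum_ib(y_i),\qquad D(y)=\operatorname{dist}(y,[-\rho,\rho]^n).$$
For a small fixed $\rho>0$ we get
$$-\frac{\gamma-4\eta}2D^2\le B\le CD^2,\qquad|b'(y)|\le CD,\qquad\sum_i|b'(y_i)|\le CD^2.\tag{3.4}$$
For all $\beta$ we also take $\rho$ so small that $U'(t)-\gamma t\ge at^2/2$ for $|t|\le2\rho$. We assume $\epsilon$ so small that $\|K\|\le\min\{c_0/4,\frac12\inf\tilde U''\}$.

Let $\tilde\nu$ be the law (3.2) with $\tilde U$ in place of $U$. Put $g(t)=\tilde U'(t)-\gamma t$, and let $\Pi$ be the nearest-point map onto $[0,2]^n$. Under a measure $\tilde{\mathbb P}$, let $\mathcal B$ be a two-sided Brownian motion in $E$. Consider the equations
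$$\begin{aligned}
dY&=-\big[\gamma Y+Pg(Y)+K(Y+\beta x^*\mathbf 1)\big]dt+\sqrt2\,d\mathcal B,\\
\dot V&=\gamma u-(\gamma+K)V-P[g'(Y)V],\\
\dot{\hat V}&=\gamma u-(\gamma+K)\hat V-P[g'(Y)\,\Pi\hat V].
\end{aligned}\tag{3.5}$$
Each drift is of the form $-F_t$ with $\langle F_t(v)-F_t(v'),v-v'\rangle\ge c|v-v'|^2$ on $E$. Suppose $A$ solves one of the equations, $A'$ solves it up to an additional drift $\mathcal R_t$, and both grow at most polynomially as $t\to-\infty$. Differentiating $|A-A'|^2$ gives
$$|A_t-A'_t|\le\int_{-\infty}^te^{-c(t-s)}|\mathcal R_s|\,ds.\tag{3.6}$$
By the same contraction, solutions started at a time tending to $-\infty$ converge to stationary solutions, which we denote by $Y,V,\hat V$. The law of $Y_0$ is $\tilde\nu$. By (3.6), $|V_t|\le C\sqrt n$, and $Y_t$ is a $C$-Lipschitz functional. So is $\hat V_t$, because the coordinates of $\Pi\hat V$ are bounded.

**Lemma 3.2.** *We have*
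$$\tilde{\mathbb E}D(Y_0)+\tilde{\mathbb E}|\hat V_0-\Pi\hat V_0|\le C\sqrt n\,\delta,\qquad\tilde{\mathbb E}|Y_0|+\tilde{\mathbb E}|\hat V_0-\mathbf 1|\le C\sqrt n(\sqrt\alpha+\epsilon).$$

*Proof.* Say that a stationary $\mathbb R^n$-valued process $F$ has *order* $j\ge1$ if the following two conditions hold.

(a) Each $F_{t,i}$ lies in the chaoses of degree at most $j$, and $\|F_{t,i}\|_2\le C\alpha^{j/2}$.

(b) For every $l$ and every random vector $w$ with coordinates in the chaoses of degree at most $l$,
$$\tilde{\mathbb E}\Big\|\sum_iw_i\mathcal DF_{t,i}\Big\|^2\le C_l\,\alpha^{j-1}\,\tilde{\mathbb E}|w|^2.$$

The process $Y^{(1)}_t=\sqrt2\int_{-\infty}^te^{-\gamma(t-s)}d\mathcal B_s$ has covariance $P/\gamma$, and so has order $1$. If $F,G$ have orders $j,j'$, then $FG$ has order $j+j'$. This follows from the Leibniz rule, since (G3) gives $\tilde{\mathbb E}|wG_t|^2\le C\alpha^{j'}\tilde{\mathbb E}|w|^2$.

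Let $\operatorname{av}$ denote the average of the coordinates, and define
$$(\mathcal TF)_t=\int_{-\infty}^te^{-\gamma(t-s)}P(F_s-\tilde{\mathbb E}F)\,ds+\gamma^{-1}\operatorname{av}(\tilde{\mathbb E}F)\mathbf 1.$$
This operator preserves the order. Property (b) follows from $|Pw|\le|w|$. For (a), use (G3) and property (b) of $F$ with $w=Pe_i$, which give $\mathbb V(PF_s)_i\le C\alpha^{j-1}P_{ii}$. Also
$$\tfrac d{dt}\mathcal TF=-\gamma\mathcal TF+PF-P\big(\tilde{\mathbb E}F-\operatorname{av}(\tilde{\mathbb E}F)\mathbf 1\big).\tag{3.7}$$

Put $Y^{(j)}=-\mathcal TG_j$ for $j=2,3$ and $V^{(j)}=-\mathcal TF_j$ for $j=1,2,3$. Here $G_j$ and $F_j$ are the coefficients of $s^j$ in the formal series
$$g\Big(\sum_ls^lY^{(l)}\Big)\qquad\text{and}\qquad g'\Big(\sum_ls^lY^{(l)}\Big)\Big(\mathbf 1+\sum_ls^lV^{(l)}\Big).$$
As $g(0)=g'(0)=0$, this is a recursive definition. Every process with index $j$ has order $j$, and has parity $(-1)^j$ under $\mathcal B\mapsto-\mathcal B$. For odd $j$, the last term of (3.7) therefore vanishes. For $j=2$,
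$$G_2=a(Y^{(1)})^2,\qquad F_2=2aY^{(2)}+\tfrac12g'''(0)(Y^{(1)})^2+2aY^{(1)}V^{(1)}.$$
Here $\tilde{\mathbb E}Y^{(2)}$ is a multiple of $\mathbf 1$, while $\tilde{\mathbb E}(Y_i^{(1)})^2=P_{ii}/\gamma$ and $\tilde{\mathbb E}Y_i^{(1)}V_i^{(1)}=-aP_{ii}/\gamma^2$. By (3.1), the last term of (3.7) has norm at most $C\sqrt n\,\epsilon\alpha$.

Let $\bar Y=\sum_{j=1}^3Y^{(j)}$ and $\bar V=\mathbf 1+\sum_{j=1}^3V^{(j)}$. By Taylor's formula and (G3), each coordinate of
$$g(\bar Y)-G_2-G_3\qquad\text{and}\qquad g'(\bar Y)\bar V-F_1-F_2-F_3$$
has $L^2$ norm at most $C\alpha^2$. Thus $\bar Y$ solves the first equation of (3.5) up to a drift of expected norm at most $C\sqrt n\,\delta$. By (3.6), $\tilde{\mathbb E}|Y_0-\bar Y_0|\le C\sqrt n\,\delta$. Moreover
$$\tilde{\mathbb E}D(\bar Y_0)^2+\tilde{\mathbb E}|\bar V_0-\Pi\bar V_0|^2\le C\sum_i\tilde{\mathbb E}\big[\bar Y_{0,i}^8+(\bar V_{0,i}-1)^8\big]\le Cn\alpha^4.$$
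Finally,
$$|g'(Y)\Pi\bar V-g'(\bar Y)\bar V|\le C|Y-\bar Y|+C|\bar V-\Pi\bar V|.$$
So $\bar V$ solves the third equation with the same accuracy, and $\tilde{\mathbb E}|\hat V_0-\bar V_0|\le C\sqrt n\,\delta$. Both claims follow from the triangle inequality. ∎

Now give the path the law with $\tilde{\mathbb P}$-density proportional to $e^{-B(Y_0)}$. Given the path, draw independent spins with means $\tanh(\lambda^*+Y_{0,i})$. Then $(\sigma,Y_0)$ has the law of $(\sigma,y)$ in Lemma 3.1. We write $y=Y_0$ and keep the symbol $\mathbb P$ for this measure.

**Lemma 3.3.** *Every $1$-Lipschitz functional $F$ satisfies $\|F-\tilde{\mathbb E}F\|_{L^4(\mathbb P)}\le CM$.*

*Proof.* For $\beta<1$ this is (G1). Otherwise (G2) and Lemma 3.2 give
$$\tilde\nu(D>CM+t)\le e^{-(\gamma-2\eta)t^2/2}.$$
Let $r=(\gamma-3\eta)/(\gamma-4\eta)>1$. By (3.4), $\tilde{\mathbb E}e^{-rB}\le\tilde{\mathbb E}e^{(\gamma-3\eta)D^2/2}\le e^{CM^2}$. By Jensen's inequality, $\tilde{\mathbb E}e^{-B}\ge e^{-CM^2}$. Hölder's inequality and (G1) yield $\mathbb P(|F-\tilde{\mathbb E}F|>t)\le e^{CM^2-ct^2}$. ∎

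Both examples will reduce to a model built from two mutually unbiased Hadamard matrices, a classical construction. Let $H_4$ be a Hadamard matrix of order $4$ with first column $\mathbf 1$. Obtain $H_4'$ by negating its last column $v$. Then $\frac14H_4'H_4^t=\mathrm{Id}-\frac12vv^t$ has entries $\pm\frac12$. For $q$ a power of $4$, let $H,H'$ be the tensor powers of order $q$. The matrix
$$O=q^{-1}H'H^t$$
is orthogonal, has entries $\pm q^{-1/2}$, and satisfies $OH=H'$ and $O\mathbf 1=\mathbf 1$.

Fix $\kappa\in(0,1)$ and $k>0$. Let $m=k^2q$, $n=qm$ and $q\to\infty$. Let $z\in\mathbb R^q$ have density proportional to $e^{-m\mathcal H}$, where
$$\mathcal H(z)=(1-\kappa)\sum_jU_n(z_j)+\sum_j(\kappa U_n-s_j\phi_n)\big((Oz)_j\big).\tag{3.8}$$
We make three assumptions on the smooth functions $U_n,\phi_n$ and the vector $s=s(n)\in\mathbb R^q$.

* **(A1)** $U_n(0)=U_n'(0)=\phi_n(0)=0$. On a fixed neighbourhood of $0$, $U_n\to U$ in $C^4$ and $\phi_n'\to\phi'$ in $C^2$. On $\mathbb R$, $U_n\to\bar U$ locally uniformly.
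* **(A2)** Each $F\in\{U_n,\ U_n-s_j\phi_n/\kappa\}$ satisfies $F(t)-F'(0)t\ge c_1t^2$ and $|F'(t)|\le C(1+|t|)$, with fixed $c_1>0$ and $C$.
* **(A3)** $|s-\vartheta Oe_1|\to0$ for some $\vartheta\ge0$.

Define
$$I_\vartheta(t)=(1-\kappa)\bar U(t)+\frac{\kappa\gamma}2t^2-\vartheta\phi'(0)t,\qquad\mu_\vartheta(t)=(\gamma+\vartheta\phi''(0))t-\kappa at^2.$$

**Proposition 3.4.** *Under (A1)–(A3), $\|Oz\|_\infty\to0$ in probability. The variable $z_1$ is tight, and each of its limit laws is carried by the global minimum points of $I_\vartheta$. If $z_1\Rightarrow X$, then for suitable constants $w_n$,*
$$k\sum_jz_j-w_n\Rightarrow\gamma^{-1/2}Z+k\mu_\vartheta(X)/\gamma,$$
*with $Z$ independent of $X$.*

*Proof.* Write $z=te_1+w$ with $w\perp e_1$. Let $\mathcal G$ be the centered Gaussian law on $e_1^\perp$ with covariance $(\gamma m)^{-1}\mathrm{Id}$. Put
$$\Lambda_t(w)=\mathcal H(z)-I_\vartheta(t)-\gamma|w|^2/2.$$
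The law of $(t,w)$ is proportional to $e^{-mI_\vartheta(t)-m\Lambda_t(w)}\,dt\,\mathcal G(dw)$.

*Step 1: comparison with $\mathcal G$.* Fix $R_0$, let $|t|\le R_0$, and let $\zeta>0$ be small. The linear part of $\mathcal H$ at the origin is
$$-\phi_n'(0)\langle s,Oz\rangle=-\vartheta\phi'(0)t+o(1)|z|.$$
Since $\|s\|_\infty\to0$, there is $\rho_1>0$ such that, for large $n$, each function $F^\circ(v)=F(v)-F'(0)v$ from (A2) satisfies
$$F^\circ(v)\ge(\tfrac\gamma2-\zeta)v^2-\tfrac{\gamma-c_1}2(|v|-2\rho_1)_+^2\quad(v\in\mathbb R),\qquad F^\circ(v)\le(\tfrac\gamma2+\zeta)v^2\quad(|v|\le2\rho_1).$$
To see this, use (A1) on a small interval and (A2) outside it, and take $\rho_1$ much smaller than that interval. Define
$$\Gamma(w)^2=(1-\kappa)\sum_j(|w_j|-\rho_1)_+^2+\kappa\sum_j(|(Ow)_j|-\rho_1)_+^2.$$
For large $n$ we have $|tO_{j1}|\le\rho_1$. Hence
$$\Lambda_t\ge-2\zeta(1+|z|^2)-\tfrac{\gamma-c_1}2\Gamma^2,\qquad\text{and}\qquad\Lambda_t\le2\zeta(1+|z|^2)\ \text{ on }\{\Gamma=0\}.$$
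The function $\Gamma$ is $1$-Lipschitz, and $\mathcal G(\Gamma>0)\le4qe^{-\gamma m\rho_1^2/2}\to0$. By (G2), $\mathcal G(\Gamma>v)\le e^{-\gamma mv^2/2}$.

Fix $r>1$ with $r^2(\gamma-c_1)<\gamma$. Then $\int e^{r^2m(\gamma-c_1)\Gamma^2/2}d\mathcal G\le C$. As $q/m$ is constant, $\int e^{C\zeta m|w|^2}d\mathcal G\le e^{C'\zeta m}$. Hölder's inequality gives $\int e^{-rm\Lambda_t}d\mathcal G\le Ce^{C\zeta m}$. Restricting to $\{\Gamma=0,\ |w|^2\le2q/(\gamma m)\}$ gives $\int e^{-m\Lambda_t}d\mathcal G\ge\frac12e^{-C\zeta m}$. Since $\zeta$ is arbitrary,
$$\|e^{-m\Lambda_t}\|_{L^1(\mathcal G)}=e^{o(m)},\qquad\|e^{-m\Lambda_t}\|_{L^r(\mathcal G)}=e^{o(m)},\tag{3.9}$$
uniformly in $|t|\le R_0$.

*Step 2: localization.* Since $I_\vartheta(0)=0$, (3.9) shows that the measure $e^{-mI_\vartheta-m\Lambda_t}\,dt\,d\mathcal G$ has total mass at least $e^{-o(m)}$. By (A2), $\mathcal H(z)\ge c_1|z|^2-C|z|$. So the integral of $(1+|z|)1_{\{|z|>R_0\}}$ against this measure is at most $e^{Cm-c_1mR_0^2/4}$ for large $R_0$. Fix $R_0$ so that this is exponentially small. On $[-R_0,R_0]$ the density of $t$ is proportional to $e^{-mI_\vartheta(t)+o(m)}$. This proves the claims on $z_1$.

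For fixed $\zeta>0$ let
$$\Omega_\zeta=\Big\{|z|\le R_0,\ \|w\|_\infty\le\zeta,\ \|Ow\|_\infty\le\zeta,\ \Big||w|^2-\frac q{\gamma m}\Big|\le\zeta\Big\}.$$
The last three conditions fail with exponentially small $\mathcal G$-probability. By (3.9) and Hölder's inequality,
$$\mathbb E\big[(1+|z|)1_{\Omega_\zeta^c}\big]\le e^{-c(\zeta)m}\tag{3.10}$$
for large $n$. In particular $\|Oz\|_\infty\to0$ in probability.

*Step 3: the limit law.* Let $\partial$ be the derivative along $n^{-1/2}(\mathbf 1-e_1)$, so that $\partial t=0$. Then
$$m\,\partial\mathcal H=k(1-\kappa)\sum_{j\ne1}U_n'(z_j)+k\sum_j(1-O_{j1})(\kappa U_n'-s_j\phi_n')\big((Oz)_j\big).$$
Expand this on $\Omega_\zeta$. Up to the factor $k$, the contributions are as follows.

* The linear terms of $U_n'$ give exactly $U_n''(0)(\sum_jz_j-t)$.
* The quadratic terms give $a(|w|^2+\kappa t^2)+o(1)$, and the remainders give $O(\zeta)$.
* The terms containing $\phi_n'$ give a constant plus $-\vartheta\phi''(0)t+o(1)$, by (A3).

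On $\Omega_\zeta$, $|w|^2$ is constant up to $\zeta$. Outside $\Omega_\zeta$ all terms are bounded by $n^C(1+|z|)$, and (3.10) applies. Hence there are constants $w_n'$ such that
$$G=U_n''(0)\,k\sum_jz_j-k\mu_\vartheta(t)-w_n'\qquad\text{satisfies}\qquad\mathbb E|m\,\partial\mathcal H-G|\to0.$$
Also $\partial G=U_n''(0)(1-1/q)\to\gamma$. Let $\psi_n(v,v')=\mathbb Ee^{ivG+iv't}$. Integration by parts gives $\frac{d}{dv}\psi_n=-\gamma v\psi_n+o(1)$, locally uniformly. Thus $\psi_n(v,v')=e^{-\gamma v^2/2}\psi_n(0,v')+o(1)$, which proves the last claim. ∎

## 4. Proofs of the Theorems

We first derive (2.1). The underlying covariance formula goes back to Helffer and Sjöstrand [11], and the use of such formulas in Stein's method to [4, 14].

Add the drift $s\gamma u$ to the first equation in (3.5). The stationary solution $Y^s$ has marginal law proportional to $e^{s\gamma\langle u,y\rangle}\tilde\nu(dy)$. By (3.6), $|Y^s-Y-sV|\le Cns^2$. Differentiating at $s=0$ gives
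$$\gamma\operatorname{Cov}_{\tilde\nu}\big(\langle u,y\rangle,F(y)\big)=\tilde{\mathbb E}\langle\nabla F(Y_0),V_0\rangle$$
for smooth $F$ of compact support. Since $V_0$ is bounded and (3.2) has Gaussian tails, a cutoff extends this to $F(y)=e^{-B(y)}\mathbb E[f(W)\mid y]$.

Let $W_i$ be $W$ with $\sigma_i$ replaced by an independent uniform variable on $[-1,1]$. Conditional independence of the spins gives
$$\partial_{y_i}\mathbb E[f(W)\mid y]=\operatorname{Cov}(\sigma_i,f(W)\mid y)=\frac{\mathbb E[f'(W_i)\mid y]}{\sqrt n\cosh^2(\lambda^*+y_i)}.$$
With (3.3), we obtain (2.1) for a constant $w_0$ and
$$c_i=\frac{V_{0,i}}{\beta\gamma n\cosh^2(\lambda^*+y_i)},\qquad R=\frac{\langle b'(y),V_0\rangle}{\beta\gamma\sqrt n}.$$
Note that $\sum_i|c_i|\le C$.

*Proof of Theorem 1.1.* We may assume that the asserted bound is small, so that $\epsilon$ and $\alpha$ are small. Put
$$N=D(Y_0)+|\hat V_0-\Pi\hat V_0|+\int_{-\infty}^0e^{cs}|\hat V_s-\Pi\hat V_s|\,ds,$$
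with $c$ from (3.6). This functional is $C$-Lipschitz. Lemmas 3.2 and 3.3 give $\|N\|_{L^4(\mathbb P)}\le CM$. Comparing the last two equations of (3.5) by (3.6), we find
$$|V_0-\Pi\hat V_0|\le CN.$$
By (3.4),
$$|\langle b'(y),V_0\rangle|\le2\sum_i|b'(y_i)|+CN|b'(y)|\le CN^2.$$
Hence $\|R\|_2\le CM^2/\sqrt n$. If $\beta<1$, then $R=0$.

Let $\hat\tau$ be the sum $\sum_ic_i$ with $V_0$ replaced by $\Pi\hat V_0$, and let $\tau=\tilde{\mathbb E}\hat\tau$. By Lemma 3.2, $\tau=\chi+O(\sqrt\alpha+\epsilon)$. The functional $\hat\tau$ is $Cn^{-1/2}$-Lipschitz, and $|\sum_ic_i-\hat\tau|\le CN/\sqrt n$. By Lemma 3.3,
$$\mathbb E\Big|\sum_ic_i-\tau\Big|\le CM/\sqrt n.$$

If $D(y)^2\le n/2$, at least half of the $|y_i|$ are at most $\rho+1$. The classical Berry–Esseen theorem, applied given $y$, then bounds $\mathbb P(|W-x|\le2/\sqrt n\mid y)$ by $C/\sqrt n$. The opposite event has probability at most $CM/\sqrt n$.

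Altogether $\mathcal E\le CM^2/\sqrt n$, and $\mathcal E\le CM/\sqrt n$ if $\beta<1$. Lemma 2.1 completes the proof. ∎

Theorems 1.2 and 1.3 share a tuning argument. Let $\beta>1$. Up to a constant, $U(t)+ht/\beta$ is the zero-field Curie–Weiss potential at $\lambda^*+t$. It has exactly two global minimum points $t_-<t_+<0$. Let $u_0$ be its minimum, and put $t_0=\frac23t_-+\frac13t_+$. In both examples we shall verify
$$\bar U(t)+ht/\beta\ge u_0,\quad\text{with equality at }t_\pm\text{ and strict inequality at }t_0,\tag{4.1}$$
$$\phi'(0)<0,\qquad\gamma|\phi'(0)|+\frac h\beta\phi''(0)>0.\tag{4.2}$$
By (4.2), we can fix $\vartheta_1$ with $\vartheta_1|\phi'(0)|>h/\beta$ and $\gamma+\vartheta_1\phi''(0)>0$. For $0\le\vartheta\le\vartheta_1$, the function $\mu_\vartheta$ is then strictly increasing on $(-\infty,0]$. All minimum points of $I_\vartheta$ lie in this half-line, since $I_\vartheta(t)>0=I_\vartheta(0)$ for $t>0$.

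Next fix a power of two $\kappa<1$ so small that
$$I_\vartheta(t_0)>\tfrac23I_\vartheta(t_-)+\tfrac13I_\vartheta(t_+),\qquad\min_{[t_0,0]}I_{\vartheta_1}>I_{\vartheta_1}(t_-).$$
This is possible because both inequalities hold at $\kappa=0$ by (4.1), and the first does not depend on $\vartheta$. Thus $t_0$ never minimizes $I_\vartheta$, and all minimum points of $I_{\vartheta_1}$ lie below $t_0$. The only minimum point of $I_0$ is $0$.

For a step size $\varsigma\le1/m$ we define a path of vectors $s$, starting at $0$. Since $\sum_jO_{j1}=1$, we can pair each $j$ with $O_{j1}<0$ with a different $j'$ with $O_{j'1}>0$, leaving $\sqrt q$ indices unpaired. Run through the pairs $\lfloor\vartheta_1/(\varsigma\sqrt q)\rfloor$ times. At each step subtract $\varsigma$ from $s_j$ and add $\varsigma$ to $s_{j'}$. Along the path,
$$s\in\varsigma\mathbb Z^q,\qquad\sum_js_j=0,\qquad\|s\|_\infty\le\vartheta_1/\sqrt q.\tag{4.3}$$
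Every point of the path is within $\varsigma\sqrt q+\vartheta_1q^{-1/4}=o(1)$ of $\vartheta Oe_1$ for some $\vartheta\in[0,\vartheta_1]$.

**Lemma 4.1.** *Assume (4.1) and (4.2), and that (A1) and (A2) hold uniformly along the path. Assume that for each $s$ on the path there are patterns for which $\beta W+\sqrt\beta Z$ in (3.3) has the law of $k\sum_jz_j$, up to an additive constant. Then $s=s(n)$ can be chosen so that the conclusions of Theorem 1.2 on $W$ hold.*

*Proof.* For any choice of points on the paths, (A3) holds along subsequences. By Proposition 3.4, $\mathbb P(\|Oz\|_\infty\le\zeta)\to1$ uniformly along the path, for every $\zeta>0$. On this event one step changes $m\mathcal H$ by at most $C\zeta$. So one step changes $\mathbb P(z_1>t_0)$ by $o(1)$, uniformly. This probability tends to $1$ at the start of the path and to $0$ at its end. We can therefore choose $s(n)$ so that it tends to $1/2$.

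Pass to a subsequence along which (A3) holds and $z_1\Rightarrow X$. Then $X$ is bounded and nonpositive, avoids $t_0$, and has mass $1/2$ on each side of $t_0$. Hence $T=k\mu_\vartheta(X)/(\beta\gamma)$ is bounded and non-constant. Apply Proposition 3.4 and divide by the characteristic function of $\sqrt\beta Z$. As $1/\gamma-\beta=\beta^2\chi$, we obtain $W-w_n\Rightarrow\sqrt\chi Z+T$ for suitable $w_n$.

The limit law is continuous, so the convergence holds in Kolmogorov distance. It is not normal, by Cramér's theorem that independent summands of a normal variable are normal or constant. Thus $\Delta(W)$ has a positive limit along the subsequence. ∎

*Proof of Theorem 1.3.* Take $U_n=\bar U=U$, $\phi(t)=-\log\cosh(\lambda^*+t)$, $\phi_n=\phi-\phi(0)$ and $\varsigma=1/m$. Then (A1) and (4.1) are clear, and (A2) holds because $\phi''$ is bounded. Also $\phi'(0)=-x^*$, and
$$\gamma|\phi'(0)|+\frac h\beta\phi''(0)=\frac{\sinh\lambda^*\cosh\lambda^*-\lambda^*}{\beta\cosh^2\lambda^*}>0.$$

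Let $k^2\le1$ be a power of two. Divide the neurons into blocks $A_j$ of size $(1-\kappa)m$ and $A_j'$ of size $(\kappa-s_j)m$, for $j\le q$. By (4.3), these sizes are positive integers for large $q$, with sum $n$. Define $p=q$ patterns by
$$\xi_i^\mu=H_{j\mu}\quad(i\in A_j),\qquad\xi_i^\mu=H'_{j\mu}\quad(i\in A_j').\tag{4.4}$$
Their Gram matrix is $\mathrm{Id}-q^{-1}(H')^t\operatorname{diag}(s)H'$. Hence
$$p=\sqrt n/k,\qquad\epsilon=\|s\|_\infty\le\vartheta_1\sqrt k\,n^{-1/4}.$$
With $z=H\lambda-\lambda^*\mathbf 1$ we have $H'\lambda=Oz+\lambda^*\mathbf 1$. Thus $-n\Phi(\lambda)=m\mathcal H(z)+\text{const}$ and $\sqrt n(\lambda_1-\lambda^*)=k\sum_jz_j$, and Lemmas 3.1 and 4.1 apply. Four consecutive small powers of two for $k^2$ make $n=k^2q^2$ run through all large powers of two, with $\epsilon\le c_*n^{-1/4}$. ∎

*Proof of Theorem 1.2.* We now keep the block sizes at $(1-\kappa)m$ and $\kappa m$, so that the patterns (4.4) are orthogonal. The vector $s$ will be produced by the thermal fluctuations of further patterns.

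Let $\ell\to\infty$ through powers of two. Put $q=L\ell^4$, where $L$ is a power of $4$ to be fixed, and let $k^2$ be a power of two. Divide each block into *cells* of $\ell$ neurons. Give each neuron a label $\omega_i\in\{-1,1\}^3$ as follows.

* In a cell of type $0$, all eight labels occur equally often.
* In a cell of type $1$, only the four labels with $\omega^1\omega^2\omega^3=1$ occur, equally often.

On every cell the vectors $\mathbf 1,\omega^1,\omega^2,\omega^3$ are orthogonal. Let $H''$ be a Hadamard matrix of order $n/\ell$, with rows indexed by the cells. To (4.4) add the patterns
$$i\mapsto H''_{\mathrm{cell}(i),\nu}\,\omega_i^l,\qquad\nu\le n/\ell,\quad l\le3.$$
All $p=q+3n/\ell$ patterns are mutually orthogonal. The new ones span the vectors of the form $\langle v,\omega_i\rangle$, with a separate $v\in\mathbb R^3$ for each cell.

Here $K=0$. We integrate these vectors $v$ out of (3.2). A cell of type $\iota$ on which $y$ has average $t$ contributes a constant times $e^{-\ell\Psi_\iota(t)}$, where
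$$\Psi_\iota(t)=-\frac1\ell\log\Big(\ell^{3/2}\int_{\mathbb R^3}\exp\big(-\ell\,\mathsf E_\iota U(t+\langle v,\omega\rangle)\big)\,dv\Big)\tag{4.5}$$
and $\mathsf E_\iota$ is the average over the labels of the cell. By Lemma 5.1 below, $\Psi=(\Psi_0+\Psi_1)/2$ has a critical point $t_\ell\to0$. Put
$$U_n(t)=\Psi(t_\ell+t)-\Psi(t_\ell),\qquad\phi_n(t)=\ell^2\big[(\Psi_0-\Psi_1)(t_\ell+t)-(\Psi_0-\Psi_1)(t_\ell)\big].$$
The same lemma gives (A1) and (4.2), with $\bar U=(\bar U_0+\bar U_1)/2$.

For (4.1), note that $\bar U_\iota(t)+ht/\beta$ is a minimum of averages of $U(\cdot)+h(\cdot)/\beta$. It is therefore at least $u_0$, with equality at $t_\pm$. Equality at $t_0$ would make $t_0$ an average of eight numbers from $\{t_-,t_+\}$. This is impossible, as $2/3$ is not a multiple of $1/8$.

The functions $\bar U$ and $\phi$ depend only on $(\beta,h)$. We may thus fix $\vartheta_1$ and $\kappa$ as above, and then $L\ge(2\vartheta_1/\kappa)^2$. Take $\varsigma=1/(m\ell)$. In each $A_j$ let half of the cells have type $1$. In $A_j'$ let
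$$\frac{\kappa m}{2\ell}+m\ell s_j$$
of the $\kappa m/\ell$ cells have type $1$. By (4.3), this is an admissible integer for large $\ell$.

Write $t_\ell+z_j$ for the average of $y$ on $A_j$. Its average on $A_j'$ is then $t_\ell+(Oz)_j$. By (4.5), the density of $z$ is proportional to $e^{-m\mathcal H}$ with $\mathcal H$ as in (3.8). Moreover $n^{-1/2}\langle u,y\rangle=k\sum_jz_j+\sqrt n\,t_\ell$.

It remains to check (A2). Each $F$ there is a convex combination of $\Psi_0$ and $\Psi_1$, shifted by $t_\ell$ and normalized by $F(0)=0$. By Lemma 5.1, uniformly in the combination, we have $F''\ge\gamma/2$ near $0$, $F'(0)\to0$, $F(t)\ge c_0(t+t_\ell)^2-o(1)$ and $|F'(t)|\le C(1+|t|)$. This gives (A2), and Lemma 4.1 applies.

Finally $n=k^2L^2\ell^8$, so
$$p=\big(3(kL)^{1/4}+o(1)\big)\,n^{7/8}.$$
Eight consecutive small powers of two for $k^2$ cover all large powers of two $n$, with $p\le c_*n^{7/8}$. ∎

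*Proof of Theorem 1.4.* For the upper bound we may assume that its right side is small. Then $p\le\sqrt n$ and $M^2\le C(1+n\epsilon^2)$. Let $g_0(t)=U'(t)-\gamma t$, so that $|g_0(t)|\le C\min\{|t|,t^2\}$. Let $\hat y\in E$ correspond to $\hat\lambda$, so that $|\hat y|^2\le2n\hat\epsilon^2$.

The gradient of the exponent in (3.2) has mean zero and vanishes at $\hat y$. With (3.3), this gives
$$\beta\sqrt n\,\mathbb E\hat W=\langle u,\mathbb Ey-\hat y\rangle=-\big\langle(\gamma+K)^{-1}u,\ \mathbb Eg_0(y)-g_0(\hat y)\big\rangle.\tag{4.6}$$
The vector $(\gamma+K)^{-1}u$ is within $C\epsilon\sqrt n$ of $\mathbf 1/\gamma$. By Lemmas 3.2 and 3.3, $\mathbb E|y|^2\le C(p+n\epsilon^2)$. Hence $|\mathbb E\hat W|\le C(p+n\hat\epsilon^2)/\sqrt n$, and Theorem 1.1 gives the upper bound.

For the lower bound we have $\hat y=0$, $\hat W=W$ and $M\le2$. Integration by parts gives $p=\mathbb E\langle y,U'(y)\rangle\le C\,\mathbb E|y|^2$. By the choice of $\rho$, $\sum_ig_0(y_i)\ge a|y|^2/2-CD(y)^2$. Since $\mathbb ED(y)^2\le C$, (4.6) yields $-\mathbb EW\ge(cp-C)/\sqrt n$. By Theorem 1.1,
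$$\mathbb P(W\le0)-\tfrac12\ge(c'p-C')/\sqrt n.$$
This settles the claim when $p$ exceeds a constant. Otherwise, note that $W$ has bounded variance and lives on a lattice of span $2/\sqrt n$. It therefore has an atom of mass at least $c/\sqrt n$, which suffices. ∎

## 5. Appendix

**Lemma 5.1.** *Let $\beta>1$ and $h>0$. As $\ell\to\infty$, the functions (4.5) have the following properties.*

1. *$\Psi_\iota(t)\ge c_0t^2-C/\ell$ and $|\Psi_\iota'(t)|\le C(1+|t|)$. Locally uniformly, $\Psi_\iota(t)\to\bar U_\iota(t):=\min_v\mathsf E_\iota U(t+\langle v,\omega\rangle)$.*
2. *On a fixed neighbourhood of $0$, with all derivatives,*
$$\Psi_\iota\to U,\qquad\ell^2(\Psi_0-\Psi_1)\to\phi:=\frac{(U''')^2}{2(U'')^3}.$$
3. *$\phi'(0)<0\le\phi''(0)$.*

*Proof.* The first three moments of $\langle v,\omega\rangle$ under $\mathsf E_\iota$ are $0$, $|v|^2$ and $6\iota v_1v_2v_3$. The fourth does not depend on $\iota$.

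(1) We have $\mathsf E_\iota U(t+\langle v,\omega\rangle)\ge c_0(t^2+|v|^2)$ and $\mathsf E_\iota U'(t+\langle v,\omega\rangle)=t/\beta+O(1)$. These give the two bounds. Laplace's principle gives pointwise convergence, which is locally uniform by the bound on $\Psi_\iota'$.

(2) For small $|t|$ and all $x$ we have $U(t+x)-U(t)-U'(t)x\ge cx^2$. Indeed, use $U''(0)>0$ for small $|x|$ and $U(x)\ge c_0x^2$ otherwise. Rescaling $v$ gives $\Psi_\iota(t)=U(t)-\ell^{-1}\log\mathcal I_\iota(t,\ell^{-1/2})$, where
$$\mathcal I_\iota(t,r)=\int e^{-Q_\iota}\,dv,\qquad Q_\iota=\int_0^1(1-s)\,\mathsf E_\iota\big[U''(t+sr\langle v,\omega\rangle)\langle v,\omega\rangle^2\big]\,ds\ge c|v|^2.$$
All derivatives of $Q_\iota$ in $(t,r)$ are bounded by polynomials in $v$. So $\mathcal I_\iota$ is smooth, also at $r=0$, and it is even in $r$. Now
$$Q_\iota=\tfrac12U''(t)|v|^2+r\iota U'''(t)v_1v_2v_3+\tfrac{r^2}{24}U^{(4)}(t)\,\mathsf E_0\langle v,\omega\rangle^4+O(|r|^3|v|^5).$$
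Under the Gaussian weight $e^{-U''(t)|v|^2/2}$, the product $v_1v_2v_3$ has mean $0$ and variance $U''(t)^{-3}$. Hence $\log\mathcal I_1-\log\mathcal I_0=r^2\phi(t)+O(r^4)$, with all derivatives in $t$.

(3) Put $\theta=\tanh^2(\lambda^*+t)$ and $\theta_0=1-1/\beta>0$. Near $t=0$ we have $U''=\theta-\theta_0>0$ and $U'''=d\theta/dt=2\sqrt\theta(1-\theta)>0$. Thus $\phi=2\theta(1-\theta)^2/(\theta-\theta_0)^3$, and
$$-\phi'(t)=\frac{8\theta^{3/2}(1-\theta)^2}{(\theta-\theta_0)^3}+\frac{4\theta^{1/2}(2\theta+\theta_0)(1-\theta)^3}{(\theta-\theta_0)^4}.$$
Both terms are positive. They decrease in $\theta\in(\theta_0,1)$, because $\theta/(\theta-\theta_0)$, $(2\theta+\theta_0)/(\theta-\theta_0)$, $1/(\theta-\theta_0)$ and $1-\theta$ do. ∎
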